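# A short proof of Motzkin's theorem for concave quadratic inequalities, with an application to interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Dai, Xia, Zhan, Kapur and Chen extended Motzkin's transposition theorem to finite systems of strict and nonstrict concave quadratic inequalities. Under their condition NSOSC on the nonstrict inequalities, every unsatisfiable system has a certificate made of constant multipliers and one sum of squares. We prove this theorem in full by minimizing a penalty function and taking a convergent subsequence of unit vectors. The penalty technique comes from the theory of Lagrange multipliers. The proof uses no separation theorem, semidefinite lifting or closedness of cones, and it yields the linear Motzkin theorem instead of assuming it. Tangent planes then give a short proof that any two mutually contradictory conjunctions of concave quadratic inequalities over the reals have an interpolant. The interpolant is built from linear inequalities with real coefficients, and under NSOSC one inequality suffices.

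**Keywords:** Interpolant, concave quadratic polynomial, theorem of the alternative, sum of squares, penalty function.

## 1 Introduction

Since McMillan's work [12], interpolants have been a standard tool for finding program invariants. In linear arithmetic they can be read off the certificates of unsatisfiability given by Motzkin's transposition theorem [15]. Gan et al. [5] carried this method over to concave quadratic inequalities. Their main theorem [5, Theorem 3] supplies the certificate under the condition NSOSC, which says that no nonnegative combination of the polynomials in the nonstrict inequalities is the negative of a nonzero sum of squares.

Their proof lifts the system to a linear system with a semidefinite constraint and shows that the lifting is exact. It then applies the separation theorem, refines the separating hyperplane by the linear Motzkin theorem, and proves that the hyperplane has a semidefinite matrix. A second application of Motzkin's theorem gives the multipliers.

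We give a direct proof. At a point that nearly minimizes the total violation of the constraints, the normalized violations are approximate multipliers, and a limit of them is exact. The nonstrict constraints that receive a positive multiplier are all violated at a common point, so their combination cannot vanish identically. This is just what is needed to apply NSOSC. The whole proof consists of Lemmas 1 and 2 and the few lines after Theorem 1. It uses only elementary calculus, compactness, and the factorization of a positive semidefinite matrix.

We also shorten the passage from certificates to interpolants. A tangent plane replaces the successive completion of squares in [5, Lemmas 4 and 5], and it makes the atoms of the interpolant linear. When NSOSC fails, we follow the case split of [5, Section 4.3] but eliminate no variables.

The penalty technique is not ours. Obtaining multipliers as limits of normalized violations goes back to McShane [13]. The extra sign information was used by Hestenes [7] and by Bertsekas and Ozdaglar [1]. The closest work is that of Bertsekas, Ozdaglar and Tseng [2], who treat convex programs that may have no optimal solution, and our use of NSOSC parallels the use of pseudonormality in [1]. For least squares proofs of linear theorems of the alternative, see [3, 4]. Our contribution is to apply the technique directly to an unsatisfiable mixed system, with only the strict inequalities shifted. No objective function or optimal value is then needed.

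Other routes to such certificates need more machinery. Rockafellar's alternative for mixed systems [14, Theorem 21.2] rests on relative interiors and a separation theorem special to polyhedra. Separating in the space of polynomials and applying Lasserre's Jensen inequality [10, Theorem 2.6] requires a proof that a cone is closed, which is already the delicate step in Farkas' lemma [9]. Jeyakumar and Vicente-Pérez [8] treat SOS-convex polynomials by separation and duality, obtaining certificates with a positive slack, or exact ones under a constraint qualification such as Slater's. Guo, Guo and Li [6] obtain certificates for strict systems in a wider class of polynomials.

Section 2 fixes the notation, and Section 3 collects two standard facts about quadratic polynomials. Section 4 proves the main theorem and derives the interpolants. Section 5 concludes.

## 2 Preliminaries

Polynomials have real coefficients and variables $\mathbf v=(v_1,\dots,v_n)$ ranging over $\mathbb R$. *Linear* means of degree at most one, and *quadratic* means of degree at most two. An *SOS* is a sum of squares of polynomials, possibly zero. We write $\|\cdot\|$ for the Euclidean norm and $t_+$ for $\max(t,0)$. The function $t\mapsto (t_+)^2$ is differentiable, with derivative $2t_+$.

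**Definition 1.** Suppose $\phi\wedge\psi\models\bot$. An *interpolant* for $\phi$ and $\psi$ is a formula $I$ in their common variables such that $\phi\models I$ and $I\wedge\psi\models\bot$.

For functions $f_1,\dots,f_r,g_1,\dots,g_s$ on $\mathbb R^n$, put

$$K=\{\mathbf v\in\mathbb R^n \mid f_i(\mathbf v)\ge0 \text{ for all } i,\ \ g_j(\mathbf v)>0 \text{ for all } j\}.$$

Either $r$ or $s$ may be zero.

## 3 Concave quadratic polynomials and their tangents

**Definition 2.** A polynomial is *concave quadratic* (CQ) if it can be written as $f=\mathbf v^TA\mathbf v+2\boldsymbol\alpha^T\mathbf v+\gamma$ with $A$ symmetric and negative semidefinite.

The *tangent* of $f$ at a point $\mathbf a$ is the linear polynomial

$$T_{\mathbf a}f=f(\mathbf a)+\nabla f(\mathbf a)^T(\mathbf v-\mathbf a).$$

It depends linearly on $f$ and contains only variables that occur in $f$. For CQ $f$,

$$T_{\mathbf a}f-f=-(\mathbf v-\mathbf a)^TA(\mathbf v-\mathbf a)\ge0. \tag{1}$$

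Since $A$ is semidefinite, equality holds exactly when $A(\mathbf v-\mathbf a)=0$. Tangents are needed only for the interpolants. The main theorem uses only the following well-known fact.

**Lemma 1.** *A quadratic polynomial $h$ that is nonnegative on $\mathbb R^n$ is a sum of squares of linear polynomials, and it attains its minimum.*

*Proof.* Write $h(\mathbf v)=Q(1,\mathbf v)$ for a quadratic form $Q$. For $t\ne0$ we have $Q(t,\mathbf v)=t^2h(\mathbf v/t)\ge0$, so $Q$ is positive semidefinite by continuity. Factoring its matrix gives $h=\|\mathbf b+M\mathbf v\|^2$ for some vector $\mathbf b$ and matrix $M$. The minimum is attained when $M\mathbf v$ is the orthogonal projection of $-\mathbf b$ onto the range of $M$. ∎

## 4 Certificates and interpolants for concave quadratic inequalities

**Problem 1.** Partition the variables as $\mathbf v=(\mathbf x,\mathbf y,\mathbf z)$, and let

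$$\phi=\bigwedge_{i\le r_1}f_i\ge0\ \wedge\bigwedge_{j\le s_1}g_j>0,\qquad 
\psi=\bigwedge_{r_1<i\le r}f_i\ge0\ \wedge\bigwedge_{s_1<j\le s}g_j>0 .$$

All the polynomials are CQ. Those of $\phi$ lie in $\mathbb R[\mathbf x,\mathbf y]$, and those of $\psi$ lie in $\mathbb R[\mathbf x,\mathbf z]$. Given that $\phi\wedge\psi\models\bot$, that is, $K=\emptyset$, find an interpolant in the variables $\mathbf x$.

We first construct the multipliers.

**Lemma 2.** *Let $f_1,\dots,f_r,g_1,\dots,g_s$ be differentiable concave functions on $\mathbb R^n$ with $K=\emptyset$. There are nonnegative vectors $\lambda\in\mathbb R^r$ and $\eta\in\mathbb R^s$ such that*

$$q=\sum_{i=1}^r\lambda_if_i+\sum_{j=1}^s\eta_jg_j$$

*is nonpositive on $\mathbb R^n$, and $\eta\ne0$ or $q\not\equiv0$.*

*Proof.* Fix $\varepsilon>0$ and form the vector of violations

$$w=\big((-f_1)_+,\dots,(-f_r)_+,\ (\varepsilon-g_1)_+,\dots,(\varepsilon-g_s)_+\big).$$

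It vanishes nowhere, because $K=\emptyset$. Hence

$$\Phi(\mathbf v)=\|w(\mathbf v)\|+\varepsilon\|\mathbf v\|^2$$

is differentiable. It tends to infinity with $\|\mathbf v\|$, so it has a minimizer $\mathbf a_\varepsilon$. Put

$$(\lambda^\varepsilon,\eta^\varepsilon)=\frac{w(\mathbf a_\varepsilon)}{\|w(\mathbf a_\varepsilon)\|},\qquad 
q_\varepsilon=\sum_i\lambda_i^\varepsilon f_i+\sum_j\eta_j^\varepsilon g_j .$$

By the chain rule,

$$0=\nabla\Phi(\mathbf a_\varepsilon)=-\nabla q_\varepsilon(\mathbf a_\varepsilon)+2\varepsilon\mathbf a_\varepsilon .$$

So the concave function $q_\varepsilon(\mathbf v)-\varepsilon\|\mathbf v\|^2$ is stationary, and therefore maximal, at $\mathbf a_\varepsilon$. The definition of $w$ gives $\lambda_i^\varepsilon f_i(\mathbf a_\varepsilon)\le0$ and $\eta_j^\varepsilon g_j(\mathbf a_\varepsilon)\le\eta_j^\varepsilon\varepsilon\le\varepsilon$, so the maximum is at most $s\varepsilon$. Thus

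$$q_\varepsilon(\mathbf v)\le\varepsilon\,(s+\|\mathbf v\|^2)\qquad\text{for all }\mathbf v\in\mathbb R^n. \tag{2}$$

Choose a sequence $\varepsilon\to0$ along which the nonnegative unit vectors $(\lambda^\varepsilon,\eta^\varepsilon)$ converge, and let $(\lambda,\eta)$ be the limit. Passing to the limit in (2) for each fixed $\mathbf v$ gives $q\le0$.

Suppose $\eta=0$, so that $\lambda\ne0$. For a sufficiently small $\varepsilon$ in the sequence, every $i$ with $\lambda_i>0$ has $\lambda_i^\varepsilon>0$, which means $f_i(\mathbf a_\varepsilon)<0$. Then $q(\mathbf a_\varepsilon)=\sum_i\lambda_if_i(\mathbf a_\varepsilon)<0$, so $q\not\equiv0$. ∎

**Definition 3** ([5, Definition 5]). The condition **NSOSC** holds if $-\sum_{i=1}^r\delta_if_i$ is not a nonzero SOS for any $\delta_1,\dots,\delta_r\ge0$.

**Theorem 1** ([5, Theorem 3]). *Suppose that $f_1,\dots,f_r,g_1,\dots,g_s$ are CQ, that $K=\emptyset$, and that NSOSC holds. Then some $\lambda_1,\dots,\lambda_r\ge0$, $\eta_0,\dots,\eta_s\ge0$ and quadratic SOS $h$ satisfy*

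$$\sum_{i=1}^r\lambda_if_i+\sum_{j=1}^s\eta_jg_j+\eta_0+h\equiv0,\qquad \sum_{j=0}^s\eta_j=1. \tag{3}$$

*One can take $\eta_0=0$.*

*Proof.* Take $\lambda,\eta,q$ from Lemma 2. By Lemma 1, $h=-q$ is a quadratic SOS. If $\eta$ were zero, then $h=-\sum_i\lambda_if_i$ would be a nonzero SOS, contrary to NSOSC. So we may divide $\lambda$, $\eta$ and $h$ by $\eta_1+\dots+\eta_s>0$ and set $\eta_0=0$. ∎

*Remark 1.* If all $f_i$ and $g_j$ are linear, the nonpositive function $q$ of Lemma 2 is a constant $-\eta_0$. The lemma then gives $\sum_i\lambda_if_i+\sum_j\eta_jg_j+\eta_0\equiv0$ with $\eta_0+\dots+\eta_s>0$. This is Motzkin's theorem in the form of [5, Corollary 1].

*Example 1.* The system $x\ge0$, $-x\ge0$, $x>0$ is unsatisfiable and satisfies NSOSC. The multipliers $\lambda=(1,1)$, $\eta=0$ give a nonpositive combination, and a plain separation argument may return them, but they certify nothing. The proof of Lemma 2 cannot return them, because no point violates both of the first two inequalities.

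### 4.1 Base case: interpolants under NSOSC

For given nonnegative multipliers in Problem 1, write

$$p_1=\sum_{i=1}^{r_1}\lambda_if_i+\sum_{j=1}^{s_1}\eta_jg_j,\qquad 
p_2=\sum_{i=r_1+1}^{r}\lambda_if_i+\sum_{j=s_1+1}^{s}\eta_jg_j .$$

Then $\phi\models p_1\ge0$ and $\psi\models p_2\ge0$. Each inequality is strict if its sum contains a positive $\eta_j$.

The next lemma is an explicit form of the classical fact that an affine function fits between a concave function and a convex function above it.

**Lemma 3.** *Let $p_1\in\mathbb R[\mathbf x,\mathbf y]$ and $p_2\in\mathbb R[\mathbf x,\mathbf z]$ be CQ, with $p_1+p_2\le0$ on $\mathbb R^n$. There are a point $\mathbf a$, a constant $c\ge0$ and a linear $\ell\in\mathbb R[\mathbf x]$ such that*

$$p_1\le T_{\mathbf a}p_1=\ell,\qquad p_2\le T_{\mathbf a}p_2=-\ell-c. \tag{4}$$

*Proof.* By Lemma 1, $p_1+p_2$ attains its maximum $-c\le0$ at some $\mathbf a$. Its gradient vanishes there, so $T_{\mathbf a}p_1+T_{\mathbf a}p_2\equiv-c$. Hence $\ell=T_{\mathbf a}p_1=-c-T_{\mathbf a}p_2$ contains neither $\mathbf z$ nor $\mathbf y$. The inequalities follow from (1). ∎

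We obtain [5, Theorem 4], with the addition that the interpolant can be chosen linear.

**Theorem 2.** *Suppose that Problem 1 satisfies NSOSC. Then (3) has a solution with $h=h_1+h_2$, where $h_1\in\mathbb R[\mathbf x,\mathbf y]$ and $h_2\in\mathbb R[\mathbf x,\mathbf z]$ are quadratic SOS. For every such solution, $P=p_1+\eta_0+h_1$ lies in $\mathbb R[\mathbf x]$. If $\eta_0+\dots+\eta_{s_1}>0$, then $P>0$ is an interpolant, and otherwise $P\ge0$ is one. The solution can be chosen so that $P$ is linear.*

*Proof.* Take the multipliers of Theorem 1 with $\eta_0=0$, and apply Lemma 3. The polynomials $h_1=\ell-p_1$ and $h_2=-\ell-p_2$ are nonnegative, so by Lemma 1 they are SOS in their respective variables. They give a solution with $P=\ell$.

For any solution, $P=p_1+\eta_0+h_1=-p_2-h_2$. Hence $P\in\mathbb R[\mathbf x]$, $\phi\models P\ge0$ and $\psi\models P\le0$. The first inequality is strict if $\eta_0+\dots+\eta_{s_1}>0$. Otherwise $\eta_j>0$ for some $j>s_1$, and the second is strict. ∎

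### 4.2 General case

Without NSOSC, the formulas $\phi$ and $\psi$ may both meet the set $\ell=0$. On that set, one nonlinear inequality can be replaced by linear ones.

**Theorem 3.** *In Problem 1, let $N$ be the number of indices $i$ for which $f_i$ is not linear. Whether or not NSOSC holds, there are linear $\ell_1,\dots,\ell_m\in\mathbb R[\mathbf x]$, with $1\le m\le N+1$, and an interpolant $I_1$ of the form*

$$I_t=(\ell_t>0)\vee(\ell_t\ge0\wedge I_{t+1})\qquad(1\le t<m),$$

*where $I_m$ is either $\ell_m>0$ or $\ell_m\ge0$.*

*Proof.* We use induction on $N$, keeping the partition of the variables fixed. Take $\lambda,\eta$ and $q=p_1+p_2$ from Lemma 2, and $\mathbf a,c,\ell$ from Lemma 3. Then

$$\phi\models 0\le p_1\le\ell,\qquad \psi\models0\le p_2\le-\ell-c. \tag{5}$$

If $\eta_j>0$ for some $j\le s_1$, then $\ell>0$ is an interpolant. If $\eta_j>0$ for some $j>s_1$, or if $c>0$, then $\ell\ge0$ is one.

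In the remaining case $\eta=0$ and $c=0$, so $q\not\equiv0$ while $T_{\mathbf a}q\equiv0$. Thus $q$ is not linear, and some $f_k$ with $\lambda_k>0$ is not linear. In particular, this case cannot occur when $N=0$.

Let $A$ be the matrix of the quadratic part of $f_k$. Form $\phi',\psi'$ from $\phi,\psi$ by replacing the conjunct $f_k\ge0$ with

$$T_{\mathbf a}f_k\ge0\ \wedge\ A(\mathbf v-\mathbf a)=0, \tag{6}$$

where each equation is written as two nonstrict linear inequalities. Formula (6) contains only variables of $f_k$. By (1), it is equivalent to $f_k\ge0\wedge f_k=T_{\mathbf a}f_k$. So $\phi'\wedge\psi'\models\bot$, and $N$ has dropped by one. The induction hypothesis gives an interpolant $I'$ for $\phi',\psi'$ of the required form.

We claim that

$$\phi\wedge\ell=0\models\phi',\qquad\psi\wedge\ell=0\models\psi'. \tag{7}$$

Suppose $k\le r_1$, so that $\psi'=\psi$. At a point satisfying $\phi\wedge\ell=0$, relations (4) and (5) give

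$$0=T_{\mathbf a}p_1-p_1=\sum_{i\le r_1}\lambda_i\,(T_{\mathbf a}f_i-f_i).$$

Every term is nonnegative and $\lambda_k>0$. Hence $f_k=T_{\mathbf a}f_k$ at that point, and $\phi'$ holds. The case $k>r_1$ is the same with $\psi$ and $p_2$. This proves (7).

Now put $I=(\ell>0)\vee(\ell\ge0\wedge I')$. By (5) and (7), $\phi$ implies either $\ell>0$ or $\ell=0\wedge\phi'$, so $\phi\models I$. Likewise, $\psi\wedge I$ implies $\ell=0\wedge\psi'\wedge I'$, which is unsatisfiable. ∎

*Example 2.* Consider the following pair from [5], which violates NSOSC:

$$\phi=(x_1\ge0\wedge x_2\ge0\wedge g>0),\qquad\psi=(f\ge0),$$

where $g=2x_1+2x_2-x_1^2-x_2^2-y^2$ and $f=-2x_2-x_1^2-x_2^2-z^2$.

The combination $2x_2+f$ has maximum $0$, attained at the origin. This gives $\ell_1=2x_2$, and (6) turns $\psi$ into $x_1=x_2=z=0$. Next, $g+2(-x_1)+2(-x_2)$ also attains its maximum $0$ at the origin, which gives $\ell_2=2x_1+2x_2$. The resulting interpolant is

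$$x_2>0\ \vee\ (x_2\ge0\wedge x_1+x_2>0).$$

## 5 Conclusion

Motzkin's theorem for concave quadratic inequalities under NSOSC follows from the first-order condition for one penalty function, together with the factorization of nonnegative quadratics. Tangent planes turn the multipliers into interpolants with linear atoms, with or without NSOSC.

These are existence results over the reals. The certificate (3) is the same as in [5], so the semidefinite programs given there can still be used to search for it. We have not revisited the complexity analysis of [5] or its combination with uninterpreted functions.
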